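# Universal optimality of AIC in the Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider estimating the drift of a Brownian motion by selecting one model from an arbitrary list of linear models and applying least squares. We show that the Akaike Information Criterion (AIC) is a universal rule for this problem. If every finite sublist admits some selection rule satisfying an oracle inequality with leading constant $1+h$, then AIC satisfies one with leading constant $1+Ch^{1/6}$, even against an oracle that knows the realized losses. Nothing is assumed about the number or the geometry of the models. This yields a necessary and sufficient condition for efficient selection on all sublists. For orthogonal expansions it reduces to the classical requirement of subexponentially many models of each dimension, which no rule can therefore dispense with. For signals of bounded energy per coordinate we prove a version that involves no sublists. An example shows that they cannot be avoided in general.

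**Keywords** AIC · Asymptotic efficiency · Oracle inequality · Minimax lower bound · Gaussian chaos · White noise

## 1 Introduction

The main theoretical support for the criterion of Akaike (1973), and for the $C_p$ of Mallows (1973), is asymptotic efficiency: the selected model does almost as well as the best one on the list. One line of work proves this under conditions that limit the size of the list; see Shibata (1981), Li (1987) and Shao (1997). Non-asymptotic versions are due to Kneip (1994) for ordered families and to Birgé and Massart (2007) for lists with subexponentially many models of each dimension. Beran and Dümbgen (1998) gave a sufficient entropy condition for diagonal estimators. Chakrabarti and Ghosh (2006) studied nested models in white noise. They showed that AIC with lower truncation is equivalent, uniformly over Sobolev balls, to the oracle that minimizes the realized loss.

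A second line of work concerns failure. Birgé and Massart (2007) showed that the penalty of AIC is too small for certain rich lists; Arlot (2019) surveys the subsequent theory. Lower bounds valid for all selection rules are known for particular lists, such as all subsets of a basis (Donoho and Johnstone 1994; Foster and George 1994) and specially constructed dictionaries (Rigollet and Tsybakov 2012). These results leave a basic question open. Are the conditions in the efficiency theorems limitations of AIC, or of model selection itself? We prove that they are limitations of model selection itself, once they are put in their weakest form.

We work in the setting of Chakrabarti and Ghosh (2006). The observation is

$$dZ(t)=f(t)\,dt+n^{-1/2}\,dB(t),\qquad 0\le t\le 1,$$

where $B$ is a standard Brownian motion and $f\in L_2[0,1]$ is unknown. Expansion in an orthonormal basis gives

$$y_i=\theta_i+\frac{\epsilon_i}{\sqrt n},\qquad \epsilon_i\overset{i.i.d.}{\sim}N(0,1),\qquad \theta\in l_2 . \tag{1}$$

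Our models are arbitrary finite dimensional subspaces. They need not be nested, countable in number, or spanned by basis vectors.

The classical sufficient conditions remain valid when models are deleted from the list. Accordingly, we ask when efficient selection is possible on every finite sublist. The rule may be tailored to the sublist, and it need only compete with the best risk. We show that whenever such rules exist, AIC competes with the best realized loss. This happens exactly when the two noise terms separating AIC from the loss are uniformly negligible. The statement parallels the equivalence of learnability, uniform convergence and the success of empirical risk minimization in classification (Blumer et al. 1989). We know of no earlier result of this kind for model selection.

The theorems are stated in Sect. 2 and proved in Sect. 3. Section 4 explains by a counter-example why sublists are needed, and gives some applications.

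## 2 Preliminaries, notations and theorems

A *model* is a finite dimensional subspace of $l_2$. We identify it with its orthogonal projection $P$ and write $d(P)$ for its dimension. The least squares estimate $Py$ has loss and risk

$$L_n(P)=\|(I-P)\theta\|^2+\frac{\|P\epsilon\|^2}{n},\qquad r_n(P)=\|(I-P)\theta\|^2+\frac{d(P)}{n}.$$

A *list* $\mathcal M$ is any set of models, and $\mathcal M_d$ consists of its members of dimension $d$. A *shortlist* is a nonempty finite set $\mathcal A\subset\mathcal M$. A *rule* for $\mathcal A$ is a possibly randomized function $\hat P$ of $y$ with values in $\mathcal A$. AIC is the rule

$$P^{\rm AIC}=\operatorname*{argmin}_{P\in\mathcal A}S(P),\qquad S(P)=-\|Py\|^2+\frac{2d(P)}{n},$$

with ties broken arbitrarily.

We say that $\mathcal M$ has *property* $O(h,\Delta)$ if every shortlist $\mathcal A$ has some rule $\hat P$ with

$$E\,L_n(\hat P)\le(1+h)\min_{P\in\mathcal A}r_n(P)+\frac{\Delta}{n}\qquad\text{for all }\theta\in l_2 . \tag{2}$$

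By rescaling $\theta$, the property does not depend on $n$.

We measure the complexity of the list by

$$\alpha_d=\sup_{\mathcal A}E\max_{P\in\mathcal A}\big|\,\|P\epsilon\|-\sqrt d\,\big|,\qquad \beta_d=\sup_{\mathcal A,\,u}E\max_{P\in\mathcal A}|\langle (I-P)u,\epsilon\rangle|,\qquad w_d=\alpha_d+\beta_d .$$

Here $\mathcal A$ ranges over shortlists in $\mathcal M_d$, and $u$ over vectors with $\|(I-P)u\|\le1$ for all $P\in\mathcal A$. We put $w_d=0$ if $\mathcal M_d$ is empty.

*Notation.* The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 2.1** *There is an absolute constant $h_0>0$ for which the following holds. Let $\mathcal M$ have property $O(h,\Delta)$, where $0<h\le h_0$ and $\Delta\ge1$. Then:*

(a) *For all $d$, $\;w_d\le Ch^{1/6}\sqrt d+Ch^{-3/4}\sqrt\Delta$.*

(b) *For every shortlist $\mathcal A$, every $\theta\in l_2$ and every $x\ge0$, with probability at least $1-e^{-x}$,*

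$$L_n(P^{\rm AIC})\le(1+Ch^{1/6})\min_{P\in\mathcal A}L_n(P)+\frac{C(\Delta+x)}{h^2n}.$$

*The inequality with $x=0$ also holds between the expectations of the two sides.*

**Theorem 2.2** *For any list $\mathcal M$ the following are equivalent.*

(i) *For every $h>0$ there is $\Delta<\infty$ such that $\mathcal M$ has property $O(h,\Delta)$.*

(ii) *For every $h>0$ there is $\Delta<\infty$ such that, for all shortlists $\mathcal A$ and all $\theta\in l_2$,*

$$E\,L_n(P^{\rm AIC})\le(1+h)\,E\min_{P\in\mathcal A}L_n(P)+\frac{\Delta}{n}.$$

(iii) *Every $w_d$ is finite, and $w_d=o(\sqrt d)$ as $d\to\infty$.*

*If each model is spanned by a subset of one fixed orthonormal basis, these are also equivalent to*

(iv) *$\sum_{P\in\mathcal M}\delta^{d(P)}<\infty$ for every $0<\delta<1$.*

Condition (iv) is the counting condition of Shibata's type, and its sufficiency is classical. The new content is that (i) implies the other statements.

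The last theorem concerns a single finite list $\mathcal A$, all of whose models lie in an $N$-dimensional space, and makes no reference to sublists. For $B\ge2$ define the maximal regret per coordinate of a rule by

$$\rho(\hat P)=\frac nN\sup_{\|\theta\|^2\le BN/n}E\Big[L_n(\hat P)-\min_{P\in\mathcal A}L_n(P)\Big].$$

**Theorem 2.3** *For every such $\mathcal A$ and every rule $\hat P$,*

$$\rho(P^{\rm AIC})\le C\sqrt{B\,\{\rho(\hat P)+1/N\}} .$$

*In particular, if $B$ is fixed and $N\to\infty$, the regret of AIC tends to zero whenever the regret of any rule does.*

*Remark* The constants in Theorem 2.1 are absolute, so the list may depend on $n$. The additive term takes the place of the lower truncation used by Chakrabarti and Ghosh (2006). In (ii) it is negligible whenever $n\,E\min L_n\to\infty$.

## 3 Proofs

We take $n=1$ without loss of generality and write $L$ and $r$ for $L_n$ and $r_n$. Each argument involves finitely many models and takes place in a finite dimensional space. The remaining coordinates of $y$ serve only as randomization. The vectors $\epsilon,\epsilon',g,g',z$ are independent and standard normal. A set is *$a$-separated* if its distinct points are at distance at least $a$, and $\omega(T)=E\sup_{t\in T}\langle t,\epsilon\rangle$.

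We use five known facts. For the first two see Boucheron et al. (2013).

**(F1) Concentration.** If $F,F_1,\dots,F_M$ are 1-Lipschitz functions of $\epsilon$, then $\Pr\{F>EF+\sqrt{2x}\}\le e^{-x}$, $\operatorname{Var}F\le1$, and $E\max_jF_j\le\max_jEF_j+\sqrt{2\log M}$.

**(F2) The inequalities of Sudakov and Dudley.** If $T$ contains an $a$-separated set of $M$ points, then $\omega(T)\ge ca\sqrt{\log M}$.

Let $H_T(a)$ be the logarithm of the largest size of an $a/2$-separated subset of $T$ lying in a ball of radius $a$. Suppose $T$ lies in the unit ball. Then it is covered by $\exp\sum_{i<k}H_T(2^{-i})$ balls of radius $2^{-k}$, so Dudley's bound gives

$$\omega(T)\le C\sum_{i\ge0}2^{-i}H_T(2^{-i})^{1/2}.$$

In particular, for $0<\gamma\le1/2$,

$$H_T(a)\le Cd\min\{\log(4/a),\gamma/a^2\}\ \text{ for }0<a\le1\quad\Longrightarrow\quad\omega(T)\le C\sqrt{\gamma d}\,\log(1/\gamma). \tag{3}$$

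Also $E\sup_{t\in T}|\langle t,\epsilon\rangle|\le2\omega(T)+1$.

**(F3) Fano's inequality.** Let $y=\theta_J+\epsilon$, where $J$ is uniform on $M$ indices and the $\theta_j$ lie in a ball of radius $\sqrt H/2$. A set of at most $\Lambda$ indices chosen from $y$ contains $J$ with probability at most $(H/8+\log2)/\log(M/\Lambda)$. This is at most $1/2$ if $H\ge6$ and $\log(M/\Lambda)\ge H/2$.

**(F4) Decoupling.** For a finite set of symmetric matrices $A$, Jensen's inequality and a rotation give

$$E\max_A(\langle A\epsilon,\epsilon\rangle-\operatorname{tr}A)\le E\max_A(\langle A\epsilon,\epsilon\rangle-\langle A\epsilon',\epsilon'\rangle)=2E\max_A\langle Ag,g'\rangle .$$

The same holds with absolute values. Replacing $g$ by a fixed projection of $g$ does not increase the expectation of a convex function of $g$.

**(F5) The Wills functional.** If $\varphi$ is the standard normal density and $T$ is finite, then $\int\max_{t\in T}\varphi(y-t)\,dy\le e^{\omega(T)}$ (McMullen 1991; Vitale 1996; see also Mourtada 2023).

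*Proof of Theorem 2.1.* There are four steps. The first shows that a bound on $w_d$ suffices for AIC. The other three derive such a bound from (2).

*Step 1.* This step is a standard concentration argument, in the manner of Birgé and Massart (2007).

**Lemma 3.1** *There is an absolute constant $\eta_0>0$ for which the following holds. Let $0<\eta\le\eta_0$ and $D\ge1/\eta$, and suppose $w_d\le\eta\sqrt d+\sqrt D$ for all $d$. For each shortlist $\mathcal A$ and each $\theta$ there is a random variable $X\ge0$, with $\Pr\{X>x\}\le e^{-x}$, such that for all $P,P'\in\mathcal A$,*

$$S(P)\le S(P')\quad\Longrightarrow\quad L(P)\le(1+C\eta)L(P')+C(D+X)/\eta .$$

*Proof* Put $R(P)=|\,\|P\epsilon\|^2-d(P)|+|\langle(I-P)\theta,\epsilon\rangle|$. Expanding $\|Py\|^2$ shows that

$$|L(P)-r(P)|\le R(P),\qquad \big|S(P)+\|\theta\|^2+2\langle\theta,\epsilon\rangle-r(P)\big|\le2R(P). \tag{4}$$

For integers $d\ge0$ and $k\ge1$, consider the $P\in\mathcal A$ with $d(P)=d$ and $k-1\le\|(I-P)\theta\|^2<k$. Put $m=d+k$, so that $m\le r(P)+1$. By (F1), outside an event of probability $2e^{-x}(2m)^{-4}$, all these models satisfy

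$$\big|\,\|P\epsilon\|-\sqrt d\,\big|\le s,\qquad|\langle(I-P)\theta,\epsilon\rangle|\le s\sqrt k,\qquad\text{where } s=w_d+\sqrt{2x+8\log 2m}.$$

The exceptional probabilities sum over $(d,k)$ to less than $e^{-x}$. Since $\log2m\le\eta^2m+2/\eta$, we have $s\le C(\eta\sqrt m+\sqrt{D+x})$. Moreover $R(P)\le s^2+3s\sqrt m$. Hence, with probability at least $1-e^{-x}$,

$$R(P)\le C\{\eta\,r(P)+(D+x)/\eta\}\qquad\text{for all }P\in\mathcal A .$$

Let $X$ be the least $x\ge0$ for which this holds. If $S(P)\le S(P')$, the second part of (4) gives $(1-C\eta)r(P)\le(1+C\eta)r(P')+C(D+X)/\eta$. The first part converts the risks into losses. □

*Step 2.* We now bound the linear noise term. Fix $d$ and a shortlist $\mathcal P\subset\mathcal M_d$, and let $\mathcal C$ be the union of the subspaces in $\mathcal P$. The next lemma is the usual local entropy bound (Birgé 1983) applied to a cone.

**Lemma 3.2** *For all $a>0$, $H_{\mathcal C}(a)\le128\{(1+h)d+\Delta\}$.*

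*Proof* Since $\mathcal C$ is a cone, $H=H_{\mathcal C}(a)$ does not depend on $a$. We may assume $H\ge6$. Take $a=\sqrt H/2$, and let $\theta_J$ be uniform on an $a/2$-separated set of $e^H$ points of $\mathcal C$ in a ball of radius $a$. At most one of these points is at distance less than $a/4$ from $\hat Py$. By (F3), every rule for $\mathcal P$ has $EL(\hat P)\ge a^2/32=H/128$. The best risk equals $d$ on $\mathcal C$, so (2) gives the claim. □

Now $\max_{\mathcal P}\|P\epsilon\|$ is the supremum of $\langle t,\epsilon\rangle$ over $t\in\mathcal C$ with $\|t\|\le1$, and the vectors $(I-P)u$ lie in $u-\mathcal C$. Thus (F2) gives

$$w_d\le C\sqrt{d+\Delta}. \tag{5}$$

This proves (a) for $d<\Delta h^{-3/2}$.

For the rest of the proof of (a), let $d\ge\Delta h^{-3/2}$ and put

$$\kappa=\sqrt h\,\log(1/h).$$

For small $h_0$ we have $\Delta\le hd$ and $\kappa^2d\ge hd\ge\log d\ge1$. Hence $H_{\mathcal C}\le256d$, and every shortlist $\mathcal A\subset\mathcal P$ has a rule with

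$$EL(\hat P)\le(1+2h)\min_{P\in\mathcal A}r(P)\qquad\text{for all }\theta. \tag{6}$$

**Lemma 3.3** *Let $u\in l_2$, and let $T$ be the set of those vectors $(I-P)u$, $P\in\mathcal P$, that have norm at most one. If $T$ is nonempty, then $\omega(T)\le C\kappa\sqrt d$.*

*Proof* We know that $H_T\le256d$. By (3) it is enough to prove $H_T(a)\le Khd/a^2$ for $0<a\le1$, where $K$ is a large absolute constant.

Suppose instead that the points $t_j=(I-P_j)u$, $1\le j\le e^H$, of $T$ are $a/2$-separated and lie in a ball of radius $a$, with $H>Khd/a^2$. Then $K\log d\le H\le256d$, and $a^{-2}\le d$ if $K\ge256$. Put

$$s=\frac{\sqrt H}{4a},\qquad\lambda=\frac{276\,d}{sa^2},\qquad\xi_j=-s(t_j-t_1),\qquad\theta_j=\lambda u+\xi_j .$$

Then $\|\xi_j\|^2\le H/4\le64d$ and $\lambda^2\le Cd/(Kh)$, where $C$ does not depend on $K$. Direct expansion gives

$$\|(I-P_k)\theta_j\|^2=q_k+\lambda s\|t_k-t_j\|^2-\lambda s\|t_j\|^2+\|(I-P_k)\xi_j\|^2,$$

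with $q_k=(\lambda^2-\lambda s)\|t_k\|^2+2\lambda s\langle t_k,t_1\rangle$.

Since $|q_k|\le Cd^2$, there is a set of at least $e^H/(Cd)\ge e^{H/2}$ indices whose $q_k$ differ by at most $d$. For distinct $j,k$ in this set,

$$\|(I-P_k)\theta_j\|^2-\|(I-P_j)\theta_j\|^2\ge-d+69d-64d=4d .$$

Take the corresponding models as the shortlist, and let $\theta=\theta_J$ with $J$ uniform on the set. By (F3), any rule misses $P_J$ with probability at least $1/2$. Therefore

$$EL(\hat P)\ge E\|(I-P_J)\theta_J\|^2+2d=E\,r(P_J)+d .$$

Now (6) gives $d\le2h\,E\,r(P_J)\le2h(2\lambda^2+129d)\le(C/K+258h)d$. This is false for large $K$ and small $h_0$. □

Since $\|(I-P)u\|\le\|u\|$ for every $P$, the lemma yields

$$\beta_d\le C\kappa\sqrt d,\qquad E\max_{P\in\mathcal P}|\langle Pu,\epsilon\rangle|\le C\kappa\sqrt d\,\|u\|\quad\text{for all }u. \tag{7}$$

*Step 3.* We turn to the quadratic noise term. For $P,P_0\in\mathcal P$ and $Q=I-P_0$, define

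$$v(P,P_0)=\operatorname{tr}(PQ)=\tfrac12\operatorname{tr}(P-P_0)^2\in[0,d],\qquad \mathcal N(P_0,\delta)=\{P\in\mathcal P:v(P,P_0)\le\delta d\},$$

$$U(P_0)=\max_{P\in\mathcal P}\Big|\,\|P\epsilon\|^2-\|PQ\epsilon\|^2-d+v(P,P_0)\Big| .$$

The expression inside the last absolute value is the centred quadratic form of the symmetric matrix $A=P-QPQ$. We have $\langle Ag,g'\rangle=\langle PP_0g,g'\rangle+\langle PP_0g',Qg\rangle$. Use (F4), and apply (7) conditionally with $u=P_0g$ and with $u=P_0g'$. This gives

$$E\,U(P_0)\le C\kappa d. \tag{8}$$

The next two lemmas treat, respectively, models close to $P_0$ and models far from one another.

**Lemma 3.4** *If $\kappa\le\delta\le1/2$ and $\mathcal N=\mathcal N(P_0,\delta)$, then*

$$E\max_{P\in\mathcal N}\big|\,\|P\epsilon\|^2-d\,\big|\le C\delta d\log^2(1/\delta).$$

*Proof* Let $T$ consist of the vectors $Qx$, where $\|x\|\le1$ and $x$ lies in some model of $\mathcal N$. Then $\omega(T)=E\max_{\mathcal N}\|PQ\epsilon\|$. Let $0<a\le1$, and let $Qx_j$, $1\le j\le e^H$, be $a/2$-separated points of $T$. The $x_j$ are $a/2$-separated points of $\mathcal C$ in the unit ball. Lemma 3.2 and the covering in (F2) therefore give $H\le Cd\log(4/a)$.

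We claim that also $H\le K\delta d/a^2$ for a large absolute $K$. Suppose not. For $P\in\mathcal N$ let

$$\Lambda(P)=\{j:\|(I-P)x_j\|\le a/8\}.$$

The points $QPx_j$, $j\in\Lambda(P)$, are $a/4$-separated, and their width $\omega$ is at most $E\|PQ\epsilon\|\le\sqrt{\delta d}$. Sudakov's inequality gives $\log|\Lambda(P)|\le C\delta d/a^2\le H/2$.

Take $\theta=\sqrt H\,x_J/2$ with $J$ uniform, and let $\hat P$ be any rule for $\mathcal N$. By (F3), $J\notin\Lambda(\hat P)$ with probability at least $1/2$. Also $\|\hat P\epsilon\|^2\ge d-\delta d-U(P_0)$. Hence

$$EL(\hat P)\ge Ha^2/512+d-\delta d-C\kappa d\ge d+(K/512-C)\delta d .$$

The best risk is $d$, so this contradicts (6) and proves the claim.

Now (3) gives $\omega(T)\le C\sqrt{\delta d}\log(1/\delta)$, and (F1) gives $E\max_{\mathcal N}\|PQ\epsilon\|^2\le\omega(T)^2+1$. Finally, $|\,\|P\epsilon\|^2-d\,|\le U(P_0)+\delta d+\|PQ\epsilon\|^2$ on $\mathcal N$. □

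The next lemma is the main point of the proof. It is not enough to hide a signal in one of many models. A rule can pick a wrong model that happens to contain little noise, and near the threshold of identification this gain cancels the bias to first order. The balance is decided by the skewness of the chi-square distribution, that is, by the cubic term in

$$\psi(\tau):=\tfrac12\{\tau-\log(1+\tau)\}\le\frac{\tau^2}4-\frac{\tau^3}8,\qquad0\le\tau\le\tfrac14 . \tag{9}$$

**Lemma 3.5** *There is an absolute constant $K\ge1$ for which the following holds. Let $0<\delta\le1$, and suppose that $\tau=K(\kappa/\delta)^{2/5}\le1/4$. Let $\mathcal G\subset\mathcal P$ satisfy $v(P,P')\ge\delta d$ for distinct $P,P'\in\mathcal G$. If $P_0\in\mathcal P$, $v_0\ge\delta d$, and $v(P,P_0)\le v_0$ for all $P\in\mathcal G$, then*

$$|\mathcal G|<\exp(\tau^2v_0/4).$$

*Proof* Write $K'=K^{5/2}$. Since $\tau^{5/2}\delta=K'\kappa$ and $\kappa^{2/5}\le\tau\le1$,

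$$\tau^2\delta d\ge K'\kappa d,\qquad\tau^3\delta d=K'\sqrt\tau\,\kappa d,\qquad\tau^3\delta d\ge\tau^4\delta d\ge K'\log d. \tag{10}$$

Suppose the assertion fails. Among all triples $(\mathcal G,P_0,v_0)$ violating it, choose one with $\mathcal G=\{P_1,\dots,P_M\}$ as small as possible. Then $M\ge2$. Write $v_{jk}=v(P_j,P_k)$. By minimality, the assertion holds for subsets of $\mathcal G\setminus\{P_j\}$ with centre $P_j$. Thus

$$\#\{k\ne j:v_{jk}\le v\}<\exp(\tau^2v/4)\qquad\text{for all }j\text{ and all }v\ge\delta d. \tag{11}$$

Let $J$ be uniform on $\{1,\dots,M\}$ and take $\theta=\sqrt\tau P_Jz$. The best risk in $\mathcal G$ is $d$. Let $\hat P$ be any rule for $\mathcal G$.

*First we show that $\Pr\{\hat P=P_J\}\le1/2$.* Condition on $P_0z$. Given also $J=j$, the observation is normal with mean $\mu_j=\sqrt\tau P_jP_0z$ and covariance $I+\tau P_jQP_j$. Call its density $p_j$. The eigenvalues $\gamma_i$ of $P_jQP_j$ lie in $[0,1]$ and have sum at most $v_0$. Under $p_j$,

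$$\ell_j=\log\frac{p_j(y)}{\varphi(y-\mu_j)}\overset{D}{=}\frac12\sum_i\{\tau\gamma_ig_i^2-\log(1+\tau\gamma_i)\}.$$

By convexity of $\psi$, the mean of $\ell_j$ is at most $v_0\psi(\tau)$. Its variance is at most $\tau^2v_0/2$. Put $x=(\tau^2/4-\tau^3/16)v_0$. By (9), (10) and Chebyshev's inequality, $\ell_J>x$ has conditional probability at most $128/(\tau^4v_0)\le1/8$.

By (F5) and (7), the conditional probability that $\hat P=P_J$ and $\ell_J\le x$ is at most

$$\frac{e^x}{M}\int\max_j\varphi(y-\mu_j)\,dy\le\exp\Big\{-\frac{\tau^3v_0}{16}+C\kappa\sqrt{\tau d}\,\|P_0z\|\Big\}.$$

By (10), for large $K$ this is at most $1/8$ whenever $\|P_0z\|\le2\sqrt d$. The latter event fails with probability at most $1/4$. Adding the three bounds gives $1/2$.

*Next we show that every wrong choice is costly.* Given $J=j$, put

$$Z_k=\tau\|(I-P_k)P_jz\|^2+\|P_k(I-P_j)\epsilon\|^2-v_{jk},\qquad Z=\min_{k\ne j}Z_k .$$

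Then $Z_j=0$ and, for all $k$,

$$L(P_k)\ge d-U(P_j)+Z_k. \tag{12}$$

The two squared norms in $Z_k$ are independent quadratic forms. Each has a matrix $G$ with $0\le G\le I$ and $\operatorname{tr}G=v_{jk}$. For such $G$ and $s>0$, concavity of the logarithm gives $\log Ee^{-s\langle Gg,g\rangle}\le-\frac12\log(1+2s)\operatorname{tr}G$. Hence, by (9),

$$\log Ee^{-\tau Z_k/2}\le v_{jk}\{\psi(\tau)-\tfrac12\log(1+\tau^2)\}\le-v_{jk}\Big(\frac{\tau^2}4+\frac{\tau^3}{16}\Big).$$

Order the indices $k\neq j$ by increasing $v_{jk}$. By (11), the $i$th of them satisfies $\exp(-\tau^2v_{jk}/4)<1/i$, and $M-1<\exp(\tau^2d/4)$. So $\sum_{k\ne j}\exp(-\tau^2v_{jk}/4)\le1+\tau^2d/4\le d$. With $\nu=\tau^2\delta d/16$, we obtain from (10)

$$Ee^{-\tau Z/2}\le d\,e^{-\tau^3\delta d/16}\le e^{-\tau\nu/2}.$$

Since $t_+\le(2/\tau)e^{\tau t/2}$, it follows that $E(\nu-Z)_+\le2/\tau\le\nu/4$.

We combine the two parts with (8) and (12):

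$$EL(\hat P)\ge d-C\kappa d+\nu\Pr\{\hat P\ne P_J\}-E(\nu-Z)_+\ge d+(K'/64-C)\kappa d .$$

For large $K$ this contradicts (6). □

*Step 4.* Let $\delta_0$ be the power of two in $(\sqrt\kappa/2,\sqrt\kappa\,]$. For small $h_0$, Lemma 3.5 applies to every $\delta=2^{-i}\in[\delta_0,1/2]$. Apply it with $v_0=2\delta d$ to a maximal subset of $\mathcal N(P_0,2\delta)$ whose members satisfy $v\ge\delta d$ pairwise. It shows that $\mathcal N(P_0,2\delta)$ is covered by at most $\exp(K^2\kappa^{4/5}\delta^{1/5}d/2)$ sets $\mathcal N(\cdot,\delta)$. Starting from $\mathcal P=\mathcal N(P_0,1)$ and iterating, we cover $\mathcal P$ by at most $\exp(C\kappa^{4/5}d)$ sets $\mathcal N(\cdot,\delta_0)$.

On each such set, the maximum of $|\,\|P\epsilon\|-\sqrt d\,|$ is a 1-Lipschitz function of $\epsilon$. By Lemma 3.4 its mean is at most $C\delta_0\log^2(1/\delta_0)\sqrt d\le C\kappa^{2/5}\sqrt d$. Since $\mathcal P$ was arbitrary, (F1) gives

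$$\alpha_d\le C\kappa^{2/5}\sqrt d\le Ch^{1/6}\sqrt d .$$

Together with (5) and (7), this proves (a). Part (b) follows from Lemma 3.1 with $\eta=Ch^{1/6}$ and $D=Ch^{-3/2}\Delta$, taking $P=P^{\rm AIC}$ and taking for $P'$ a minimizer of the loss. The version for expectations uses $EX\le1$. □

*Proof of Theorem 2.2.* Theorem 2.1(a) shows that (i) implies (iii). Lemma 3.1 shows that (iii) implies (ii). Since $E\min L\le\min r$, (ii) implies (i).

Now let the models be spanned by subsets of a fixed basis, which we may take to be the basis in (1). Condition (iv) says that each $\mathcal M_d$ is finite and $|\mathcal M_d|\le e^{o(d)}$. By (F1), $w_d\le C\sqrt{\log(2|\mathcal M_d|)}$ when $\mathcal M_d$ is nonempty. So (iv) implies (iii).

For the converse we use a simple case of the Sudakov minoration for exponential variables (Talagrand 1994), which we prove directly. The variables $X_i=\epsilon_i^2-\epsilon_i'^2$ are symmetric, and $\Pr\{X_i>x\}\ge ce^{-x}$ for $x\ge0$, with some $c\le1$. Hence $E(X_i-x)_+\ge c\log(1+e^{-x/c})$ for $x\ge0$. Equivalently,

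$$E\max(s,t+X_i)\ge c\log(e^{s/c}+e^{t/c})\qquad\text{for all real }s,t .$$

Split a finite family $\mathcal F$ of finite sets according to whether they contain the last coordinate in use. Jensen's inequality and induction on the number of coordinates give $E\max_{F\in\mathcal F}\sum_{i\in F}X_i\ge c\log|\mathcal F|$. For a shortlist $\mathcal A\subset\mathcal M_d$ we deduce, using (F1),

$$c\log|\mathcal A|\le2E\max_{P\in\mathcal A}\big|\,\|P\epsilon\|^2-d\,\big|\le2(2\sqrt d\,\alpha_d+\alpha_d^2+1).$$

Thus (iii) implies (iv). □

*Proof of Theorem 2.3.* Give $\theta$ the standard normal distribution on the $N$-dimensional space. The use of a prior under which all selection rules are equally good goes back to Kempthorne (1984). On this space $y=\theta+\epsilon$ and $y'=\theta-\epsilon$ are independent, and

$$L(P)=\|\theta\|^2-\langle Py,y'\rangle .$$

So every rule has expected loss $N$ and expected regret

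$$\Gamma=2E\max_{P\in\mathcal A}\langle Pg,g'\rangle\in[0,N].$$

The regret is at most $\|\theta\|^2+\|\epsilon\|^2$, so the event $\|\theta\|^2>2N$ contributes at most $C$ to its expectation. Therefore

$$\Gamma\le N\rho(\hat P)+C. \tag{13}$$

Now fix $\theta$. We have $S(P)+\|\theta\|^2-L(P)=-2\langle P\theta,\epsilon\rangle-2\{\|P\epsilon\|^2-d(P)\}$. The regret of AIC is at most the oscillation of this quantity over $\mathcal A$. By (F4),

$$E\big[L(P^{\rm AIC})-\min L\big]\le4\Gamma+4E\max_{P\in\mathcal A}\langle P\theta,\epsilon\rangle. \tag{14}$$

In view of (13), (14) and $\Gamma\le N$, it remains to prove

$$E\max_{P\in\mathcal A}\langle P\theta,\epsilon\rangle\le C\|\theta\|\sqrt{\Gamma+1}. \tag{15}$$

We first bound the entropy of $\mathcal A$, following an idea of Talagrand (1992). Put $s^2=K(\Gamma+1)$ with $K$ large. Suppose $\mathcal A$ contains $M=\lceil e^{s^2/128}\rceil$ models that are $s$-separated in Hilbert–Schmidt norm. A difference of projections has operator norm at most one. So for any two of these models, (F1) gives $\Pr\{\|(P-P')g\|<s/2\}\le e^{-s^2/32}$. With probability at least $1/2$, the $M$ vectors $Pg$ are thus $s/2$-separated. Sudakov's inequality, applied conditionally on $g$, gives $\Gamma\ge cs^2$, which is false for large $K$. Hence $\mathcal A$ is covered by at most $e^{s^2/128}$ Hilbert–Schmidt balls of radius $s$ with centres in $\mathcal A$.

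Consider one ball, with centre $P_0$, and put $Q=I-P_0$ and $A=P-P_0$. Since $P$ and $P_0$ are projections,

$$A^2=QAQ-P_0AP_0 .$$

By (F4), $E\max\|A\epsilon\|^2\le s^2+2\Gamma$, the maximum being over the ball. Also $\langle P\theta,\epsilon\rangle\le\langle P_0\theta,\epsilon\rangle+\|\theta\|\,\|A\epsilon\|$. The maximum of $\langle P\theta,\epsilon\rangle$ over the ball therefore has mean at most $Cs\|\theta\|$, and it is $\|\theta\|$-Lipschitz. Taking the maximum over the balls and using (F1) proves (15). □

## 4 Discussion

*A counter-example to show that shortlists are needed*

We construct finite lists on which one rule is efficient uniformly in $\theta$, although no criterion whose penalty depends only on the dimension is efficient. Thus in Theorem 2.1 it is not enough to assume (2) for the whole list, even if the penalty of AIC may be altered.

Let $n=1$, $b=1/100$ and $d\to\infty$. Take disjoint blocks of coordinates $V,W_1,\dots,W_M$, where $V$ has size $2d$, each $W_j$ has size $10d$, and $M=\lfloor\exp\{10d\,\psi(0.9-b^2)\}\rfloor$. Let $G_1,\dots,G_M$ be $d$-dimensional subspaces of $V$. The models are

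$$P_0=V,\qquad P_j=V-G_j+W_j\quad(1\le j\le M).$$

The function $\psi(x)=\{x-\log(1+x)\}/2$ is the Cramér rate of $\chi^2_1-1$, and $\psi(-0.6)>\psi(0.9)$. So with probability at least $1-e^{-cd}$,

$$\|V\epsilon\|^2\le3d,\qquad4d\le\|W_j\epsilon\|^2\le(19-8b^2)d\quad\text{for all }j. \tag{16}$$

*Fact 1. The $G_j$ can be chosen so that $\max_j(\|W_j\epsilon\|^2-\|G_j\epsilon\|^2)>(18+b)d$ with probability tending to one.*

Draw them independently and uniformly. The ratios $\|G_j\epsilon\|^2/\|V\epsilon\|^2$ are then independent Beta$(d/2,d/2)$ variables. The events

$$\big\{\|W_j\epsilon\|^2\ge(19-30b^2)d,\ \ \|G_j\epsilon\|^2\le(\tfrac12-b)\|V\epsilon\|^2\big\}$$

are independent, each with probability $p=\exp\{-10d\,\psi(0.9-3b^2)+\frac d2\log(1-4b^2)+o(d)\}$. Since $\psi'>0.23$ on the relevant interval, $Mp\to\infty$. So one of the events occurs with probability tending to one. As $2b-30b^2>b$ and $\|V\epsilon\|^2/d\to2$, Fact 1 follows by averaging over the $G_j$.

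*Fact 2. Every criterion $-\|Py\|^2+\operatorname{pen}(d(P))$ is inefficient.*

Such a criterion prefers $P_j$ to $P_0$ when $\|W_jy\|^2-\|G_jy\|^2$ exceeds a threshold $t_0$ that does not depend on $j$.

If $t_0\le(18+b)d$, take $\theta=0$. By Fact 1, some $P_j$ with $j\ge1$ is selected with probability tending to one. By (16) its loss is at least $L(P_0)+d=\{3+o_p(1)\}d$, while the best risk is $2d$.

If $t_0>(18+b)d$, take $\theta\in W_1$ with $\|\theta\|^2=(9+b/2)d$. The statistic for $j=1$ is $\{18+b/2+o_p(1)\}d$, so $P_1$ is rejected with probability tending to one. By (16) every other model has loss at least $L(P_0)=\{11+b/2+o_p(1)\}d$, while the best risk is $11d$.

*Fact 3. Some rule satisfies $EL(\hat P)\le\{1+o(1)\}\min r$ uniformly in $\theta$.*

Discard every $P_j$, $j\ge1$, with $\|W_jy\|^2<(19-5b^2)d$, and apply AIC to the survivors. Let $P^*$ minimize the risk, and put $r^*=r(P^*)\ge2d$. For a small constant $\gamma>0$, let $\mathcal B$ consist of $P_0$ and those $P_j$ with $\|W_j\theta\|^2\ge\gamma d$. On (16) all survivors lie in $\mathcal B$. Each model contains at most one block $W_j$, so $|\mathcal B|\le2+r^*/(\gamma d)$.

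If $P^*=P_j$ with $j\ge1$, comparison with $P_0$ shows that $t=\|W_j\theta\|^2\ge9d$. By (F1), $P^*$ is then discarded with probability at most $e^{-ct}$. Consequently, on an event $\Omega$ of probability at least $1-Ce^{-cd}$, both $\hat P$ and $P^*$ lie in $\mathcal B$ and $S(\hat P)\le S(P^*)$. Apply Lemma 3.1 to the list $\mathcal B$, with $\eta=d^{-1/3}$ and $D=d^{1/3}+Cr^*/d$. It gives $E[L(\hat P)1_\Omega]\le\{1+o(1)\}r^*$.

To treat the complement, put $\xi=\|V\epsilon\|+2\max_j\|W_j\epsilon\|$, so that $E\xi^4\le Cd^2$. Let $P'$ be any survivor, and let $\Pi$ project onto $V$ together with the blocks used by $\hat P$ and $P'$. Then $\|(\Pi-\hat P)y\|^2\le\|(\Pi-P')y\|^2+18d$ and $\|\Pi\epsilon\|\le\xi$. It follows that $L(\hat P)\le C\{r(P')+\xi^2\}$. Take $P'=P^*$ if it survives. Otherwise take $P'=P_0$, whose risk is at most $r^*+t$; this case has probability at most $e^{-ct}$. Hence $E[L(\hat P)1_{\Omega^c}]=o(r^*)$, which proves Fact 3.

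*Some applications*

Theorem 2.2(iv) settles the question for orthogonal expansions by counting. Nested models satisfy the condition. So do the downward closed index sets of a bivariate tensor basis, since their number in dimension $d$ is the partition number $e^{O(\sqrt d)}$. Rooted subtrees of a wavelet tree grow exponentially in number, so no choice of rules is efficient on all their shortlists.

For other lists, counting gives the wrong answer. Arrange $pq$ coordinates in a $p\times q$ matrix, with $p\le q$. For each subspace of $\mathbb R^p$, of any dimension $k\ge1$, take the model in which all columns lie in that subspace, so that $d=kq$. These are the models of reduced rank estimation, and there are uncountably many of them.

The expected maximal deviation from $\sqrt q$ of the singular values of a $p\times q$ Gaussian matrix is at most $C\sqrt p$. Hence $\alpha_d\le C\sqrt{kp}$. The differences $(P-P')u$ arising in $\beta_d$ have norm at most 2 and rank at most $2k$, and their rows lie in a fixed space of dimension at most $p$. Hence $\beta_d\le C\sqrt{kp}$ as well. Thus $w_d\le C\sqrt{pd/q}$, and by Lemma 3.1 AIC is efficient on all shortlists, whatever their size, when $p/q\to0$.

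All three theorems apply to Gaussian regression with any fixed design and known variance, since this is (1) restricted to a finite dimensional space. We have not treated unknown variance or non-Gaussian errors, and we do not claim that the exponent $1/6$ in Theorem 2.1 is the best possible.
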